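# On Sampling Simple Paths in Hole-Free Lattice Regions at the Critical Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montanari and Penna proposed to sample simple paths between two vertices of a planar graph, with probability proportional to $\lambda^{\text{length}}$, by rerouting the current path along one face at a time. We analyze this chain at the critical value $\lambda=1/\mu$, where $\mu$ is the connective constant. Our bound covers all hole-free regions of the square and hexagonal lattices, all endpoints, and all initial paths. In a region with $n$ vertices the mixing time is at most $(n\chi)^{O(\log n)}$, where $\chi$ is the total critical weight of the self-avoiding walks from the origin with $O(n^2)$ steps. Combined with the estimates on $\chi$ in two recent preprints, this gives $n^{O(\log n)}$ on the hexagonal lattice and $\exp(n^{o(1)})$ on the square lattice. The latter bound fails for every fixed $\lambda>1/\mu$, including the uniform case $\lambda=1$: between two adjacent central vertices of a square grid, the mixing time is then $\exp(\Omega(n))$. Whether the critical chain mixes in polynomial time remains open.

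## 1 Introduction

A random simple path, or self-avoiding walk, is the standard model of a polymer. In a planar graph it also describes the border between two connected districts. Much of what is believed about such paths comes from simulation, so it matters how long a simulation must run before its output can be trusted.

We study the simple paths between two given vertices $s$ and $t$ of a planar graph, where a path $x$ with $|x|$ edges has probability

$$\pi(x)\propto\lambda^{|x|}. \tag{1}$$

Montanari and Penna [19] proposed the Markov chain $\mathcal M_{paths}$, which repeatedly tries to move the current path across a random face. On the square lattice these are the moves of the BFACF algorithm [1, 2], in use since the early 1980s. For $\lambda\le1$, Montanari and Penna proved rapid mixing of a variant restricted to vertically monotone paths in hole-free subgrids. They also gave planar graphs on which the unrestricted chain is slow. They asked on which graphs it is fast, and suggested square grids as a candidate.

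On a lattice, the distribution (1) has a phase transition at $\lambda=1/\mu$, where $\mu$ is the growth rate of the number of self-avoiding walks. A path crossing a square has length proportional to the side below this value, and to the area above it [5, 17]. At the critical value the path is conjectured to converge to the conformally invariant curve $\mathrm{SLE}_{8/3}$ [11]. This is the case of main interest in physics, and the slowing down of the BFACF algorithm near it has long been studied numerically [3].

The rigorous results on local chains of this kind are mostly negative. On the infinite lattice the BFACF algorithm has no spectral gap [24]. Sampling simple cycles uniformly is intractable in general planar graphs [20]. The related chain on partitions into two connected parts can be exponentially slow on subgraphs of the grid [7]. Positive results use other algorithms, and concern walks with a free endpoint in the infinite lattice [23] or nearly shortest paths [22].

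More is known for the planar Ising model. Its local dynamics mixes in polynomial time at the critical point [16]. At low temperature with plus boundary, a bound $n^{O(\log n)}$ [15] was recently improved to a polynomial [8]. These proofs use monotonicity, for which no analogue is known for simple paths.

### 1.1 Our Results

We bound the worst-case mixing time of the unrestricted chain $\mathcal M_{paths}$ at $\lambda=1/\mu$ (Section 5). Let $G$ be a hole-free region of the square or hexagonal lattice with $n$ vertices, and let $s$ and $t$ be arbitrary. We prove that

$$t_{mix}\le (n\chi_M)^{O(\log n)}, \tag{2}$$

where $M=O(n^2)$ and $\chi_M$ is the total critical weight of the walks from the origin with at most $M$ steps. The only property of the walk counts needed for (2) is that there are at least $\mu^m$ walks with $m$ steps. Inserting the estimates on $\chi_M$ from the recent preprints [21] and [14] gives

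$$t_{mix}\le n^{O(\log n)}\ \text{ (hexagonal lattice)},\qquad t_{mix}\le \exp\big(n^{o(1)}\big)\ \text{ (square lattice)}.$$

We know of no earlier subexponential bound for this chain at the critical point, even on square grids.

The value $1/\mu$ cannot be increased on the square lattice (Section 3). For every fixed $\lambda>1/\mu$, the chain is exponentially slow on square grids when $s$ and $t$ are adjacent central vertices. So the conjecture of [19] fails for $\lambda=1$ if the endpoints may be placed anywhere. This is an easy adaptation of a bottleneck from [19], and it says nothing about endpoints on the boundary.

We derive (2) from a criterion for all 2-connected planar graphs (Section 4). Roughly, the chain mixes in quasi-polynomial time if paths have polynomially bounded total weight and every cycle has enough *chords*, that is, paths cutting across its inside. The criterion is about total weights only and needs no estimate on correlations. To prove it, we move a path across a cycle by splitting the cycle along a random chord and recursing on the two parts. The bookkeeping uses the comparison of Dirichlet forms [4] and the complementary encodings of Jerrum and Sinclair [10].

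To verify the criterion at the critical point, we show that any lattice cycle can be split into parts of comparable area by five pieces taken from *arbitrary* long paths. Joining two paths by an edge to obtain a separator is an idea of Lipton and Tarjan [13]. Our paths do not form a tree, so we use a degree argument of the kind behind Sperner's lemma.

## 2 Preliminaries

**Planar graphs.** Throughout, $G$ is a 2-connected graph with a fixed plane embedding, $n$ vertices and $f\le 2n$ faces. All paths are simple. We write $\gamma[u,v]$ for the part of a path $\gamma$ from $u$ to $v$, traversed backwards if necessary, and we denote concatenation by juxtaposition.

The *weight* of $\gamma$ is $\lambda^{|\gamma|}$, and the weight of a set of paths is the sum of their weights. Let $Z(u,v)$ be the weight of all paths from $u$ to $v$ in $G$, with $Z(u,u)=1$. For $s\neq t$, we let $\Omega$ be the set of $st$-paths and $\pi(x)=\lambda^{|x|}/Z(s,t)$.

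The *area* of a cycle $C$ is the number of faces inside it. A *chord* of $C$ is a path with at least one edge that has both ends on $C$ and otherwise lies strictly inside $C$. It splits the inside of $C$ into two parts. It is *$\delta$-balanced* if each part contains at least a fraction $\delta$ of the faces.

**Lattices.** Let $\mathbb L$ be the square or the hexagonal lattice. A *hole-free region* consists of a cycle of $\mathbb L$ and all vertices and edges inside it.

Let $c_m$ be the number of paths in $\mathbb L$ with $m$ edges that start at a given vertex. By submultiplicativity [18], the connective constant $\mu=\lim c_m^{1/m}$ satisfies $c_m\ge\mu^m$ for all $m$. On the hexagonal lattice $\mu=\sqrt{2+\sqrt2}$ [6]. We set

$$\chi_M:=\sum_{m=0}^M c_m\mu^{-m}.$$

We quote three results. The first is used only in Theorem 1, and the other two only in Corollary 15.

- **(F1)** [17] On the square lattice, for every $\lambda>1/\mu$ there is $c>0$ such that, for all large $k$, the paths joining two opposite corners within a $k\times k$ grid have weight at least $e^{ck^2}$.
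- **(F2)** [21, Section 3, proposition "Full-box susceptibility"] On the hexagonal lattice with $\lambda=1/\mu$, the paths that start at a given vertex and stay in a box of side $H$ have weight at most $C_0(1+H)^{C_1}$, for absolute constants $C_0,C_1$. Hence $\chi_M\le M^{O(1)}$.
- **(F3)** [14, Theorem A] On the square lattice, $\log(c_m\mu^{-m})\le\exp(C\sqrt{\log m})$ for an absolute constant $C$ and all $m\ge2$.

**Markov chain $\mathcal M_{paths}$.** A path $x\in\Omega$ can be *rerouted* along an inner face if two conditions hold: the edges it shares with the face form one nonempty subpath, and replacing them by the other edges of the face gives a simple path $y$.

In each step the chain of [19] stays put with probability $1/2$. Otherwise it picks one of the $f$ faces uniformly. If $x$ can be rerouted along that face, the chain moves to $y$ with probability $\min\{1,\lambda^{|y|-|x|}\}$. Its transition matrix $P$ is reversible, and for such $x$ and $y$

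$$\pi(x)P(x,y)=\frac{\min\{\pi(x),\pi(y)\}}{2f}. \tag{3}$$

**Mixing time.** We write $t_{mix}$ for the first time at which the chain is within total variation distance $1/4$ of $\pi$ from every initial state. For $\varphi:\Omega\to\mathbb R$ let

$$\mathrm{Var}(\varphi)=\frac12\sum_{x,y}\pi(x)\pi(y)(\varphi(x)-\varphi(y))^2,\qquad \mathcal E(\varphi)=\frac12\sum_{x,y}\pi(x)P(x,y)(\varphi(x)-\varphi(y))^2 .$$

We use two standard bounds [12]. If $\mathrm{Var}(\varphi)\le\rho\,\mathcal E(\varphi)$ for all $\varphi$, then

$$t_{mix}\le\big\lceil \rho\log(4/\min\nolimits_x\pi(x))\big\rceil. \tag{4}$$

If $R\subset\Omega$ and $0<\pi(R)\le1/2$, then

$$t_{mix}\ge\frac{\pi(R)}{4Q(R,\bar R)},\qquad\text{where } Q(R,\bar R)=\sum_{x\in R,\,y\notin R}\pi(x)P(x,y). \tag{5}$$

## 3 Slow Mixing above the Critical Point

Theorem 7 of [19] creates a bottleneck by gluing two graphs along the edge $(s,t)$. The same bottleneck is present inside a single grid.

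**Theorem 1.** *Let $G$ be the square grid on $\{-k,\dots,k\}^2$, and let $s=(0,0)$ and $t=(1,0)$. For every fixed $\lambda>1/\mu$, the mixing time of $\mathcal M_{paths}$ is $\exp(\Omega(n))$.*

*Proof.* Close a path $x$ with the edge from $t$ to $s$, and let $a(x)$ be the signed area of the resulting closed walk. The one-edge path $x^*$ has $a(x^*)=0$. Every other path closes to a cycle, so its signed area is a nonzero integer. A rerouting changes $a$ by $\pm1$. Hence the chain can leave $R=\{x:a(x)>0\}$ only by moving to $x^*$, and $Q(R,\bar R)\le\pi(x^*)$.

Reflection in the horizontal axis preserves $\pi$ and changes the sign of $a$, so $\pi(R)=(1-\pi(x^*))/2$. By (5),

$$t_{mix}\ge\frac18\left(\frac{Z(s,t)}{\lambda}-1\right). \tag{6}$$

Now consider the paths that go straight from $s$ to $(0,k)$, step to $(1,k)$, cross $\{1,\dots,k\}^2$ to $(k,1)$, step to $(k,0)$, and go straight to $t$. By (F1), their weight is at least $\lambda^{2k+1}e^{ck^2}$. □

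## 4 Analysis of $\mathcal M_{paths}$ in Planar Graphs

We now bound the mixing time under the following conditions on weights.

**Definition 2.** *Let $K\ge\max\{n,1/\lambda\}$ and $0<\delta\le1/2$. The pair $(G,\lambda)$ is* $(K,\delta)$-splittable *if:*

- **(C1)** *$Z(u,v)\le K$ for all vertices $u,v$.*
- **(C2)** *For every cycle and every vertex $z$ strictly inside it, the chords through $z$ have weight at least $1/K$.*
- **(C3)** *For every cycle of area at least two, the $\delta$-balanced chords have weight at least $1/K$.*

In this section we assume these conditions and fix a function $\varphi:\Omega\to\mathbb R$. We write $a\preceq b$ if $a\le K^cb$ for an absolute constant $c$.

**Close vertices.** The quantity $Z(u,v)$ may be exponentially small, for instance along a narrow corridor. It nevertheless satisfies a triangle inequality.

**Lemma 3.** *For all vertices $u,v,w$ we have $Z(u,v)Z(v,w)\le K^3Z(u,w)$.*

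*Proof.* Given a $uv$-path $\gamma$ and a $vw$-path $\gamma'$, let $z$ be the first vertex of $\gamma$ on $\gamma'$. Then $\gamma[u,z]\gamma'[z,w]$ is a $uw$-path. The pair $(\gamma,\gamma')$ is determined by this path, by $z$, and by the leftovers $\gamma[z,v]$ and $\gamma'[v,z]$. Summing over $z$ and the leftovers gives a factor of at most $nK^2$. □

Call $u$ and $v$ *close* if $Z(u,v)\ge K^{-8}$, and call a path *tight* if any two of its vertices are close. A path that is not tight can be cut at two vertices that are not close. Summing over these two vertices and the two ends shows that all such paths together have weight at most $n^4K^2K^{-8}\le K^{-2}$. So (C2) and (C3) remain true for tight chords, with $1/(2K)$ in place of $1/K$.

**Switches.** We compare reroutings along faces with reroutings along arbitrary cycles.

**Definition 4.** *A* switch *is a pair $S=\{x,y\}$ of $st$-paths of the form $x=A\alpha B$ and $y=A\beta B$, where $\alpha$ and $\beta$ are distinct paths from $p$ to $q$ with no other common vertex. We call $A$ the* head, *$B$ the* tail, *$\alpha$ and $\beta$ the* sides, *$p$ and $q$ the* forks, *and $\alpha\cup\beta$ the* cycle *of $S$.*

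The head and the tail may consist of a single vertex. Let $\|S\|=|A|+|\alpha|+|\beta|+|B|$. For a switch $S$ and a set $\mathcal S$ of switches, define

$$\nu(S):=\frac{\lambda^{\|S\|}}{Z(s,t)\,Z(p,q)},\qquad \mathcal D(\mathcal S):=\sum_{S=\{x,y\}\in\mathcal S}\nu(S)\,(\varphi(x)-\varphi(y))^2 .$$

The following procedure, a version of the construction in Lemma 13 of [19], *overwrites* an $st$-path $x$ with a path $\gamma$ that starts at $s$. Let $p_0=s$. As long as such a vertex exists, let $p_{i+1}$ be the first vertex of $\gamma$ after $p_i$ that lies on $x[p_i,t]$. Put

$$x_i=\gamma[s,p_i]\,x[p_i,t].$$

By induction each $x_i$ is simple. Two consecutive paths $x_i$ and $x_{i+1}$ are either equal or form a switch with

$$\text{head }\gamma[s,p_i],\qquad\text{sides } x[p_i,p_{i+1}]\text{ and }\gamma[p_i,p_{i+1}],\qquad\text{tail }x[p_{i+1},t]. \tag{7}$$

After fewer than $n$ steps the procedure ends with $x^\gamma:=\gamma[s,r]\,x[r,t]$, where $r$ is the last vertex of $x$ that lies on $\gamma$. In particular $x^y=y$ for $y\in\Omega$.

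**Lemma 5.** *The set $\mathcal S_{all}$ of all switches satisfies $\mathrm{Var}(\varphi)\preceq\mathcal D(\mathcal S_{all})$.*

*Proof.* Connect each pair $x,y\in\Omega$ by overwriting $x$ with $y$. By the Cauchy–Schwarz inequality, $(\varphi(x)-\varphi(y))^2$ is at most $n$ times the sum of the squared differences over the switches used.

Fix a switch $S$ with forks $p,q$. By (7), a pair $(x,y)$ that uses $S$ is determined by $x[s,p]$, by $y[q,t]$, and by which side belongs to $x$. The sum of $\pi(x)\pi(y)$ over these pairs is therefore at most

$$\frac{2\lambda^{\|S\|}Z(s,p)Z(q,t)}{Z(s,t)^2}=2\nu(S)\,\frac{Z(s,p)Z(p,q)Z(q,t)}{Z(s,t)}\le2K^6\nu(S),$$

where we applied Lemma 3 twice. □

**Comparing sets of switches.** We shall replace a switch by several others, built from it and from one auxiliary path. The next definition says which replacements are cheap.

**Definition 6.** *Let $S$ be a switch with parts $A,\alpha,\beta,B$ and forks $p,q$, and let $\sigma$ be a path. A switch $S'$ with forks $p',q'$ is* derived *from $(S,\sigma)$ if the five paths $A,\alpha,\beta,B,\sigma$ can be cut into at most 20 pieces in total so that:*

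- **(a)** *The head, the sides and the tail of $S'$ are concatenations of pieces, taken in either direction, and no piece is used twice.*
- **(b)** *One can get from $p$ to $q$ in at most 20 jumps. A jump goes between the ends of an unused piece, between $p'$ and $q'$, or between two close vertices. Each unused piece serves at most once, and so does the pair $p',q'$.*

A piece of $\sigma$ and a piece of $S$ count as different even when they share edges.

**Lemma 7.** *Let $\mathcal S$ and $\mathcal S'$ be sets of switches. Suppose that each $S=\{x,y\}\in\mathcal S$ comes with a set $\mathcal C(S)$ of paths of weight at least $1/(2K)$. Suppose also that, for each $\sigma\in\mathcal C(S)$, one can go from $x$ to $y$ by at most $4n$ switches of $\mathcal S'$ derived from $(S,\sigma)$. Then $\mathcal D(\mathcal S)\preceq\mathcal D(\mathcal S')$.*

*Proof.* We may assume that no sequence repeats a switch. Average over $\sigma\in\mathcal C(S)$ with probability proportional to its weight, and apply the Cauchy–Schwarz inequality to each sequence. This gives

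$$\mathcal D(\mathcal S)\le 8nK\sum_{S'=\{x',y'\}\in\mathcal S'}(\varphi(x')-\varphi(y'))^2\sum_{(S,\sigma)}\nu(S)\lambda^{|\sigma|},$$

where the inner sum is over the pairs from which $S'$ is derived. It remains to show that the inner sum is $\preceq\nu(S')$.

For each pair, fix a cutting as in Definition 6. Its *pattern* records the ends of all pieces, their order in $A,\alpha,\beta,B,\sigma$, and the part of $S'$, if any, in which each is used. There are $n^{O(1)}$ patterns. Given $S'$, the pattern determines $p$, $q$ and all used pieces, whose total length is $\|S'\|$.

Let $a_i,b_i$ be the ends of the $i$-th unused piece. Summing over the unused pieces, the pairs with a given pattern contribute at most

$$\frac{\lambda^{\|S'\|}\prod_iZ(a_i,b_i)}{Z(s,t)Z(p,q)}=\nu(S')\cdot\frac{Z(p',q')\prod_iZ(a_i,b_i)}{Z(p,q)}. \tag{8}$$

Consider the last numerator. Each factor that does not correspond to a jump in (b) is at most $K$. For each jump between close vertices $u,v$ we may insert the factor $K^8Z(u,v)\ge1$. So, up to a bounded power of $K$, the numerator is at most the product of $Z$ over all jumps. By Lemma 3 this product is $\preceq Z(p,q)$. Thus (8) is $\preceq\nu(S')$. □

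**Shrinking the cycles.** A switch *encloses* the vertices strictly inside its cycle. It is *clean* if it encloses neither $s$ nor $t$. The head and the tail meet the cycle only at the forks, so in a clean switch they do not enter the inside of the cycle. Let $\mathcal S_k$ be the set of clean switches whose cycle has area at most $k$. Then $\mathcal S_f$ contains all clean switches.

**Lemma 8.** $\mathcal D(\mathcal S_{all})\preceq\mathcal D(\mathcal S_f)$.

*Proof (Sketch).* If a switch encloses $s$, condition (C2) provides a chord through $s$. We overwrite both paths with one half of this chord. The other half then cuts open every cycle that still surrounds $s$. The same is done for $t$. The full proof is in Appendix A.1. □

**Lemma 9.** *For every real $k\ge1$ we have $\mathcal D(\mathcal S_k)\preceq\mathcal D(\mathcal S_{k'})$, where $k'=\max\{1,(1-\delta)k\}$.*

*Proof.* Since $\mathcal S_1\subseteq\mathcal S_{k'}$, it suffices to apply Lemma 7 to $\mathcal S_k\setminus\mathcal S_1$. For a switch $S=\{x,y\}$ in this set, let $\mathcal C(S)$ consist of the tight $\delta$-balanced chords of its cycle. Let $\sigma$ be such a chord, with ends $u$ and $v$. As $S$ is clean, $\sigma$ meets $x\cup y$ only in $u$ and $v$. We define an intermediate path $z$.

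1. *Both ends lie on one side,* say on $\alpha$ with $u$ before $v$. Let
$$z=A\,\alpha[p,u]\,\sigma[u,v]\,\alpha[v,q]\,B.$$
The switch $\{x,z\}$ leaves $\beta$ unused, and the switch $\{z,y\}$ has forks $p,q$. In both cases one jump leads from $p$ to $q$.

2. *The vertex $u$ is an inner vertex of $\alpha$, and $v$ is an inner vertex of $\beta$.* Let
$$z=A\,\beta[p,v]\,\sigma[v,u]\,\alpha[u,q]\,B.$$
The switch $\{x,z\}$ has forks $p,u$ and leaves $\beta[v,q]$ unused. The switch $\{z,y\}$ has forks $v,q$ and leaves $\alpha[p,u]$ unused. Since $u$ and $v$ are close, the jumps $p\to u\to v\to q$ are allowed in both cases.

So both switches are derived from $(S,\sigma)$. Their cycles bound the two parts created by $\sigma$. Hence they are clean and have area at most $(1-\delta)k$. □

**Theorem 10.** *If $(G,\lambda)$ is $(K,\delta)$-splittable, then for all $s\ne t$ the mixing time of $\mathcal M_{paths}$ is at most $K^{O(\delta^{-1}\log n)}$. The implied constant is absolute.*

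*Proof.* Apply Lemmas 5 and 8, and then apply Lemma 9 at most $\lceil\delta^{-1}\log f\rceil$ times. This gives $\mathrm{Var}(\varphi)\le K^{O(\delta^{-1}\log n)}\mathcal D(\mathcal S_1)$.

The cycle of a switch $S=\{x,y\}\in\mathcal S_1$ is the boundary of an inner face, so $S$ is a rerouting. Since $Z(p,q)\ge\max\{\lambda^{|\alpha|},\lambda^{|\beta|}\}$, we have $\nu(S)\le\min\{\pi(x),\pi(y)\}$. By (3), it follows that $\mathcal D(\mathcal S_1)\le2f\,\mathcal E(\varphi)$. Finally, $\min_x\pi(x)\ge K^{-n}$, and (4) applies. □

## 5 Mixing Time at the Critical Point

Let $G$ now be a hole-free region of $\mathbb L$, with Euclidean diameter $d=O(n)$. The main task is to verify (C3) for cycles of arbitrary shape.

Fix two linearly independent translations $e_1,e_2$ of $\mathbb L$, each of which maps every face to an adjacent face. We use coordinates in this basis. The *extent* of a set is the longer side of its bounding box. A set of extent $h\geq 1$ contains $O(h^2)$ vertices. We can therefore fix an even number $M=O(d^2)$ such that the extent of every path with $M/2$ edges exceeds that of $G$ by at least 2. In particular, no such path fits in $G$.

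**Definition 11.** *A* stock *is a list of $n+2$ paths in $\mathbb L$, each starting at the origin and having $M$ edges. A path is* assembled *from the stock if it is a concatenation of at most five pieces that are images, under symmetries of $\mathbb L$, of subpaths of members of the stock. Subpaths may be taken in either direction, and those taken from the same member must be edge-disjoint.*

The next lemma is deterministic. It holds however the paths of the stock are shaped.

**Lemma 12.** *For every stock and every cycle $C$ of $G$ the following hold.*

- **(a)** *Every vertex strictly inside $C$ lies on an assembled chord.*
- **(b)** *If $C$ has area at least two, then it has an assembled $\frac1{100}$-balanced chord.*

*Proof (Sketch).* For (a), place the middle of a member of the stock at the given vertex. For (b), translate one member until it splits the area roughly in half. Either it now contains a balanced chord, or it ties a constant fraction of the faces to edges of $C$. In the latter case we join the vertices of the remaining central part to $C$ using other members. Two adjacent vertices must be joined to distant points of $C$, and this gives the chord. The full proof is in Appendix A.2. □

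A given long path, on the other hand, is unlikely to be assembled from a random stock. This is where the value $1/\mu$ enters.

**Lemma 13.** *Choose the members of the stock independently and uniformly. Then every fixed path $\sigma$ of $G$ is assembled with probability at most $(n\chi_M)^{O(1)}\mu^{-|\sigma|}$.*

*Proof.* Fix how $\sigma$ is cut into pieces. For each piece, fix the member it comes from, its position in that member, and its direction. There are $n^{O(1)}$ such choices.

Consider a member with $j\le5$ prescribed subpaths of total length $\ell$. Let $m_0,\dots,m_j$ be the lengths of the remaining stretches, so that $\sum_i m_i=M-\ell$. We enumerate the possible paths from their start. Once its first vertex is known, a prescribed subpath has at most 8 possible positions, since at most 8 symmetries fix a vertex. The $i$-th stretch has at most $c_{m_i}\le\chi_M\mu^{m_i}$ possibilities. The probability that this member is as prescribed is thus at most

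$$\frac{8^j\chi_M^{\,j+1}\mu^{M-\ell}}{c_M}\le8^j\chi_M^{\,j+1}\mu^{-\ell}.$$

We multiply these bounds over the at most five members involved and sum over the choices. □

**Theorem 14.** *Let $G$ be a hole-free region of the square or hexagonal lattice, let $\lambda\ge1/\mu$, and put $Z^*=\max_{u,v}Z(u,v)$. For all $s\neq t$, the mixing time of $\mathcal M_{paths}$ is at most $(n\chi_MZ^*)^{O(\log n)}$. In particular, for $\lambda=1/\mu$,*

$$t_{mix}\le(n\chi_M)^{O(\log n)}.$$

*Proof.* Let $\mathcal C$ be one of the sets of chords in (C2) or (C3), with $\delta=1/100$. By Lemma 12, some member of $\mathcal C$ is assembled from a random stock with probability one. By Lemma 13,

$$1\le(n\chi_M)^{O(1)}\sum_{\sigma\in\mathcal C}\mu^{-|\sigma|}\le(n\chi_M)^{O(1)}\sum_{\sigma\in\mathcal C}\lambda^{|\sigma|}.$$

So $(G,\lambda)$ is $(K,1/100)$-splittable with $K=(n\chi_M)^{O(1)}Z^*$, and Theorem 10 applies. All paths of $G$ have fewer than $M$ edges, so $Z^*\le\chi_M$ when $\lambda=1/\mu$. □

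By (6), some dependence on $Z^*$ is unavoidable when $\lambda>1/\mu$.

**Corollary 15.** *Let $\lambda=1/\mu$. In every hole-free region with $n$ vertices, and for all $s\ne t$, the mixing time of $\mathcal M_{paths}$ is at most*

- *$n^{O(\log n)}$ on the hexagonal lattice;*
- *$\exp\big(e^{O(\sqrt{\log n})}\big)=\exp\big(n^{o(1)}\big)$ on the square lattice.*

*Proof.* Insert (F2) or (F3) into Theorem 14, with $M=O(n^2)$. □

*Remark 16.* It is not necessary to know $\mu$ exactly. If $|\log(\lambda\mu)|\le(\log n)/n$, then the weight of every path of $G$ is within a factor $n$ of its critical weight. Conditions (C1)–(C3) then hold with $nK$ in place of $K$, so Corollary 15 remains true.

*Remark 17.* On a square grid we have $M=O(d^2)=O(n)$. There, the classical Hammersley–Welsh bound $c_m\le\mu^me^{O(\sqrt m)}$ [9] already gives $t_{mix}\le\exp(O(\sqrt n\log n))$ at $\lambda=1/\mu$, without using (F3).

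## 6 Conclusion

We have shown that $\mathcal M_{paths}$ has no exponential bottleneck at the critical point in any hole-free region of the square or hexagonal lattice. On the square lattice such a bottleneck can appear for every larger $\lambda$. The conjectured polynomial bound on $c_m\mu^{-m}$ would give $n^{O(\log n)}$ on the square lattice as well, by Theorem 14.

We have not proved rapid mixing. Each of the $O(\log n)$ applications of Lemma 9 loses a polynomial factor, and a polynomial bound by this route would need a constant loss per step. Our criterion also gives no useful bound for fixed $\lambda<1/\mu$, where long chords have exponentially small weight. Finally, for $\lambda=1$ on a square grid with both endpoints on the boundary, the question of Montanari and Penna remains open.

## A Postponed Proofs

### A.1 Lemma 8

**Lemma 18.** *Let $S=\{x,y\}$ be a switch that encloses $s$, let $D$ be the closed disc bounded by its cycle, and let $\sigma$ be a tight chord of this cycle through $s$. Then one can go from $x$ to $y$ by at most $4n$ switches derived from $(S,\sigma)$, whose cycles lie in $D$ and do not enclose $s$.*

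*Proof.* Write $x=A\alpha B$ and $y=A\beta B$, with forks $p,q$. The head $A$ lies in $D$. The tail $B$ either lies in $D$ or meets it only in $q$. Hence every subpath of $x$ or $y$ with both ends in $D$ lies in $D$.

Let $\gamma$ and $\gamma'$ be the two halves of $\sigma$, both starting at $s$. Name the sides so that the last vertex $u$ of $\gamma$ lies on $\alpha$.

*Step 1: making every head an initial part of $\gamma$.* Overwrite $x$ and $y$ with $\gamma$. The switches (7) that lead from $x$ to $x^\gamma$ leave $\beta$ unused. Those that lead from $y$ to $y^\gamma$ leave $\alpha$ unused. So all of them are derived from $(S,\sigma)$, with a single jump from $p$ to $q$.

If $\gamma$ meets $B$, then $x^\gamma=y^\gamma$. Otherwise $u\ne q$. Let $r$ be the last vertex of $A$ on $\gamma$. Since $\gamma$ meets the cycle of $S$ only in $u$, we have

$$x^\gamma=\gamma\,\alpha[u,q]\,B,\qquad y^\gamma=\gamma[s,r]\,A[r,p]\,\beta\,B .$$

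These two paths form a switch with head $\gamma[s,r]$, sides $\gamma[r,u]\alpha[u,q]$ and $A[r,p]\beta$, and tail $B$. This includes the case $u=p$, in which $r=p$. The switch has forks $r,q$ and leaves $\alpha[p,u]$ unused. The vertices $u$ and $r$ lie on $\sigma$, so they are close. The jumps $p\to u\to r\to q$ show that this switch is derived as well.

We have connected $x$ to $y$ by fewer than $2n$ derived switches. Their cycles lie in $D$, and their heads are initial parts of $\gamma$. Neither the switches nor their jumps use $\gamma'$.

*Step 2: opening the cycles around $s$.* Let $T=\{x_T,y_T\}$ be one of these switches, and suppose that it encloses $s$. Write $x_T=A_T\alpha_TB_T$ and $y_T=A_T\beta_TB_T$, with forks $p_T,q_T$.

The path $\gamma'$ starts strictly inside the cycle of $T$ and ends on the boundary of $D$, so it meets that cycle. Let $v$ be the first vertex of $\gamma'$ after $s$ that lies on $x_T\cup y_T$. Since $A_T$ is part of $\gamma$, the vertex $v$ is not on $A_T$. Name the two paths so that $v$ lies on $x_T$, and put

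$$z=\gamma'[s,v]\,x_T[v,t].$$

This is a simple path, and we replace $T$ by the following two switches.

- The pair $\{x_T,z\}$ is a switch with sides $x_T[s,v]$ and $\gamma'[s,v]$. It leaves $\beta_T$ unused.
- If $v$ lies on $B_T$, then $\{z,y_T\}$ is a switch with sides $\gamma'[s,v]$ and $y_T[s,v]$, and it leaves $\alpha_T$ unused. Otherwise it is a switch with sides $\gamma'[s,v]\alpha_T[v,q_T]$ and $A_T\beta_T$, and its forks are $s,q_T$.

Both new cycles lie in $D$ and pass through $s$, so they do not enclose $s$.

It remains to check Definition 6. The five original paths have been cut only at $s$, $u$, $p_T$, $q_T$ and $v$, which gives fewer than 20 pieces, and no piece is used twice. The jumps found for $T$ remain available, except possibly the jump from $p_T$ to $q_T$. If a side of $T$ is unused, we replace this jump by jumps along the pieces of that side. If the forks are $s,q_T$, we replace it by $p_T\to s\to q_T$. This is allowed because $p_T$ and $s$ lie on $\sigma$ and are therefore close. □

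*Proof (of Lemma 8).* Let $\mathcal S^\circ$ be the set of switches that do not enclose $s$. By (C2), Lemma 18 and Lemma 7, we have $\mathcal D(\mathcal S_{all}\setminus\mathcal S^\circ)\preceq\mathcal D(\mathcal S^\circ)$.

Now reverse all paths, and apply the same argument at $t$ to the switches of $\mathcal S^\circ$ that enclose $t$. Each new cycle lies in a closed disc that does not have $s$ in its interior, so the new switches are clean. Thus $\mathcal D(\mathcal S^\circ\setminus\mathcal S_f)\preceq\mathcal D(\mathcal S_f)$. The two bounds together prove the lemma. □

### A.2 Lemma 12

*Proof.* For (a), move a member of the stock by a symmetry so that its middle vertex is the given vertex. Neither half fits in $G$. Following both halves up to their first vertices on $C$ gives the required chord.

For (b), let $D$ be the closed disc bounded by $C$, and let $k\geq 2$ be its area. Suppose first that $k\le100$, so that every chord is $\frac1{100}$-balanced. Some edge lies inside $C$. Either it is itself a chord, which is assembled, or one of its ends is strictly inside $C$ and (a) applies.

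From now on let $k>100$. We reserve one member of the stock for Step 1, one member $\omega_z$ for each vertex $z$ of $G$, and the last member for a single edge.

*Step 1: splitting the area.* Exchanging $e_1$ and $e_2$ if necessary, the first member is higher than $D$ by at least 2 in the second coordinate. Let $\eta_0$ be a minimal subpath of it that joins its lowest level to its highest level. Translate $\eta_0$ by a multiple of $e_2$ so that $D$ lies strictly between these two levels.

Each translate $\eta_j=\eta_0+je_1$ cuts the strip between the two levels into a left and a right part. For $j$ very negative no face of $D$ is on the left, and for $j$ large all are. Choose $j$ such that fewer than $k/2$ faces of $D$ are left of $\eta_j$ and at least $k/2$ are left of $\eta_{j+1}$. Put $\eta=\eta_j$.

Suppose a face $\mathsf a$ is right of $\eta_j$ and left of $\eta_{j+1}$. Then its neighbor $\mathsf a-e_1$ is left of $\eta_j$, so their common edge belongs to $\eta$. Therefore:

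- **(i)** more than $k/2$ faces of $D$ are right of $\eta$;
- **(ii)** at least $k/2$ faces of $D$ are left of $\eta$ or have an edge on $\eta$.

The ends of $\eta$ lie outside $D$, so the parts of $\eta$ inside $C$ are chords with disjoint interiors. They cut $D$ into discs whose adjacency graph is a tree. All faces of one disc lie on the same side of $\eta$.

Orient each edge of this tree towards the side with more faces, breaking ties arbitrarily, and let $D_0$ be a sink. Each chord on the boundary of $D_0$ cuts off a *pocket* with at most $k/2$ faces, bounded by the chord and an arc of $C$. If some pocket has at least $k/100$ faces, its chord is balanced and we are done. So assume that every pocket has fewer than $k/100$ faces.

*Step 2: moving the area to the boundary.* Call a face of $D$ *anchored* if it lies in a pocket or has an edge on $C$. Let $W$ be the number of anchored faces. We claim that $W\ge k/14$.

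If $D_0$ is left of $\eta$, all faces in (i) lie in pockets, and the claim follows. Suppose that $D_0$ is right of $\eta$. A face in (ii) that belongs to $D_0$ then has an edge on $\eta$. This edge lies on $C$ or on the chord of a pocket. So every face in (ii) is anchored or adjacent to an anchored face. A face has at most six neighbors, and hence $7W\ge k/2$, as claimed.

Assign each face in a pocket to an edge on the arc of that pocket. Assign every other anchored face to one of its edges on $C$. Let the *load* of an edge of $C$ be the number of faces assigned to it. The loads sum to $W$. The arc of each pocket has total load less than $k/100$, and every other edge of $C$ has load at most $1<k/100$. Note that $k/100<W/6$.

For a vertex $v$ of $C$, let $\theta(v)\in\mathbb R/W\mathbb Z$ be the load of the counterclockwise arc from a fixed vertex of $C$ to $v$.

*Step 3: joining each vertex to $C$.* Choose one end of the chord of each pocket. For every vertex $z$ of the closed disc $D_0$ we define a path $\gamma_z$ in $D_0$ from $z$ to a vertex $b(z)$ of $C$.

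1. If $z$ lies on $C$, then $\gamma_z$ consists of $z$ alone.
2. If $z$ is an inner vertex of the chord of a pocket, then $\gamma_z$ follows this chord to its chosen end.
3. If $z$ is in the interior of $D_0$, then $\gamma_z$ follows a copy of $\omega_z$ started at $z$ until it first reaches the boundary of $D_0$. It then continues as in case 1 or 2.

Each $\gamma_z$ is simple, consists of at most two pieces, and meets $C$ only in $b(z)$.

For an oriented edge $(z,z')$ of $D_0$, let $\Delta(z,z')$ be a representative of $\theta(b(z'))-\theta(b(z))$ of least absolute value. Traverse the boundary of $D_0$ counterclockwise. On an edge of $C$, the value of $\Delta$ is the load of that edge. Along the chord of a pocket, $b$ changes exactly once, and there $\Delta$ is the load of the arc of the pocket. So $|\Delta|<W/6$ on the boundary of $D_0$, and the sum of $\Delta$ along this boundary is $W$.

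Suppose that $|\Delta|<W/6$ on all edges of $D_0$. Then $\Delta(z,z')=-\Delta(z',z)$. The sum of $\Delta$ around a face is a multiple of $W$ and has at most six terms, so it is zero. Adding over the faces of $D_0$ shows that the sum along the boundary is zero, a contradiction. Hence some edge $(z,z')$ of $D_0$, not on its boundary, satisfies $|\Delta(z,z')|\ge W/6$. In particular $b(z)\ne b(z')$.

*Step 4: the chord.* If $\gamma_z$ and $\gamma_{z'}$ are disjoint, let $\sigma$ consist of $\gamma_z$ reversed, the edge $(z,z')$, and $\gamma_{z'}$. Otherwise, let $\sigma$ follow $\gamma_z$ backwards from $b(z)$ until it first meets $\gamma_{z'}$, and then follow $\gamma_{z'}$ to $b(z')$.

In both cases $\sigma$ is a chord of $C$ that lies in $D_0$. It has at most five pieces: two from $\eta$, one from each of $\omega_z$ and $\omega_{z'}$, and one edge. The pieces from $\eta$ are edge-disjoint because $\sigma$ is simple. So $\sigma$ is assembled.

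Since $\sigma$ does not enter the interior of any pocket, every anchored face lies on the same side of $\sigma$ as the edge to which it is assigned. Both arcs of $C$ between $b(z)$ and $b(z')$ have load at least $W/6\ge k/84$. Thus each side of $\sigma$ contains at least $k/84$ faces, and $\sigma$ is $\frac1{100}$-balanced. □
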